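# Learning Observable Latent Trees: The Strahler Number Is the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms learn a latent tree model when each hidden variable is revealed both by the leaves below it and by the remaining leaves. We determine the cost of keeping only the first condition, called observability. The answer depends on the Strahler number $\sigma$ of the tree. On a known tree with $n$ leaves, every distribution that is $\gamma$-observable through $D$ features can be learned to total variation error $\epsilon$ in time $(D/\gamma)^{O(\sigma)}\mathrm{poly}(n/\epsilon)$. The algorithm predicts with a Dantzig selector and builds the missing features from its dual solutions. Conversely, efficient learners need $\gamma^{-\Omega(\sigma)}$ samples, already with five hidden states, if learning parities with noise is hard. The corresponding statistical query bound is unconditional. For bounded $D$ and small $\gamma$, the worst-case complexity over trees is thus $n^{\Theta(\log(1/\gamma))}$.

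## 1. Introduction

A basic task in unsupervised learning is to estimate the joint distribution of the leaves of a tree whose internal nodes are hidden (*e.g.*, a phylogeny, a parse tree or a hidden Markov model). Polynomially many samples suffice, but the computational problem contains that of learning parities with noise (Mossel & Roch, 2006). Efficient algorithms therefore rely on a nondegeneracy assumption. Spectral methods, the most widely studied, require that each hidden variable be revealed twice: by features of the leaves below it (the *inside*) and by features of the other leaves (the *outside*).

These two requirements are quite different. The first says that distinct mixtures of states have distinct local effects. It is known as *observability* in the study of partially observable systems. The second fails when a transition matrix is nearly singular, when a state is rare, or when a state depends on the outside only through a complicated function of many leaves. To our knowledge, it has remained open whether observability alone makes latent trees efficiently learnable.

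This paper answers the question when the tree is given. We introduce an algorithm, Dantzig-Tree (Sec. 3), whose cost is $(D/\gamma)^{O(\sigma)}\mathrm{poly}(n/\epsilon)$ (Theorem 2). Here $D$ is the number of inside features, $\gamma$ is the observability constant, and $\sigma\le 1+\log_2 n$ is the Strahler number of the tree. This cost is polynomial on every tree for fixed $D$ and $\gamma$, and polynomial in all parameters for fixed $\sigma$. The choice of the inputs is discussed in Sec. 4. In Sec. 5 we show that the exponent must be linear in $\sigma$ (Theorem 3). In particular, if noisy parities are hard, no algorithm is polynomial in $n$ and $1/\gamma$ on all trees.

## 2. Latent Trees and Related Work

Let $T$ be a rooted tree with $n$ leaves, in which every internal node has two children. Its *Strahler number* is defined recursively. A leaf has number 1. A node whose children have numbers $i$ and $j$ has number $\max(i,j)$ if $i\neq j$, and $i+1$ if $i=j$. We write $\sigma$ for the number of the root.

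Each leaf carries a symbol from an alphabet $\mathcal X$ of size $b$, and $P$ is the joint law of these symbols. In a *latent tree model*, each internal node $v$ carries a hidden state $H_v$, and its two children are drawn independently given $H_v$, each through its own stochastic matrix.

Let $L_v$ be the set of leaves below $v$. A *probe* at $v$ is a polynomial-time map $\psi_v$ from $\mathcal X^{L_v}$ to probability vectors in $\mathbb R^D$. The standard example is the indicator vector of the symbols at $m$ designated leaves, called *witnesses*, for which $D=b^m$. A leaf is its own witness, so $D\ge b$. For a signed measure $\nu$ on $\mathcal X^{L_v}$, write $\Psi_v\nu=\sum_x\nu(x)\psi_v(x)$. Let $W_v$ be the linear span of the conditional laws of $X_{L_v}$ given all the other leaves. We say that $P$ is **$\gamma$-observable**, with $0<\gamma\le1$, if

$$\|\Psi_v\nu\|_1\ge\gamma\|\nu\|_1\qquad\text{for every node }v\text{ and every }\nu\in W_v. \tag{1}$$

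This definition does not mention hidden variables. In a latent tree model, let $O_v$ be the matrix with columns $\mathbb E[\psi_v\mid H_v=s]$. Every $\nu\in W_v$ has the form $\sum_s c_sP(\cdot\mid H_v=s)$, with $\|\nu\|_1\le\|c\|_1$. Hence Eq. 1 follows from the more familiar condition

$$\|O_vc\|_1\ge\gamma\|c\|_1\qquad\text{for every internal node }v\text{ and every }c. \tag{2}$$

The learner receives $T$, the probes, $\gamma$, and independent samples from $P$. It must return a distribution $Q$ with $\mathrm{TV}(P,Q)\le\epsilon$. As in Kearns et al. (1994), $Q$ is represented by an *evaluator*, a deterministic program that computes $Q(x)$. Our algorithm also returns a sampler.

### 2.1. Spectral Learning

Spectral methods take, in addition, features $\chi_v$ of the leaves outside $L_v$, and invert estimates of the matrices $\Omega_v=\mathbb E[\psi_v\chi_v^\top]$. With $S$ hidden states, their guarantees depend on the inverse of the $S$-th singular value $s_S(\Omega_v)$. The matrix $\Omega_v$ factors through $O_v$. If $\|\chi_v\|_2\le1$, it follows that Eq. 2 holds with $\gamma=\min_v s_S(\Omega_v)/\sqrt S$. The converse fails: Eq. 2 gives no lower bound on $s_S(\Omega_v)$, and no indication of how to choose $\chi_v$.

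### 2.2. Related Work

| Assumption | Computational cost |
|---|---|
| None | As hard as noisy parities (Mossel & Roch, 2006) |
| Two states | Polynomial (Cryan et al., 2001) |
| Well-conditioned transitions | Polynomial (Mossel & Roch, 2006) |
| Inside and outside features | Depends on $1/s_S(\Omega_v)$ (Hsu et al., 2009; Parikh et al., 2011) |
| Inside features only | Exponent $\Theta(\sigma)$ (this paper) |

*Table 1. Learning latent trees from independent samples.*

Tab. 1 summarizes the main guarantees. Cryan et al. and Mossel & Roch do not need to be given the tree, whereas we do. Rank conditions are also used to recover the tree (Anandkumar et al., 2011) and to learn latent-variable grammars (Cohen et al., 2012). Hefny et al. (2015) interpret outside features as instrumental variables, and we adopt this view.

Conditions such as Eq. 2 come from the literature on partially observable decision processes. There, they give polynomial sample complexity with intractable optimization (Jin et al., 2020; Liu et al., 2022). When a single observation reveals the state with constant $\gamma$, they give quasi-polynomial time (Golowich et al., 2022). The bound on operator products in Lemma 1 is standard in this line of work.

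For sequences, nondegeneracy can be weakened or removed if the learner may query conditional distributions (Kakade et al., 2023; Liu & Moitra, 2025). The closest algorithm to ours is that of Golowich et al. (2025), for models of low logit rank. It solves linear programs during generation and enlarges its basis by a potential argument. It relies on logit queries at chosen prefixes, which are not available here.

Our linear program is a Dantzig selector (Candes & Tao, 2007). This estimator was extended to noisy matrices by Rosenbaum & Tsybakov (2010), and to the nonsymmetric linear systems of temporal difference learning by Geist et al. (2012). We use their observation that an entrywise error $\eta$ in the matrix changes the $\ell_\infty$ residual of $\theta$ by at most $\eta\|\theta\|_1$. Our basis update is the barycentric spanner exchange of Awerbuch & Kleinberg (2008).

## 3. Dantzig-Tree

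The algorithm generates the leaves one at a time. We number them in depth-first order, always entering first a child of smallest Strahler number. This is a classical device from register allocation (Sethi & Ullman, 1970).

At any time, the unvisited leaves form at most $\sigma$ full subtrees. Indeed, by induction, there are at most $(\sigma-1)+1$ of them while the first child of the root is explored, and at most $\sigma$ afterwards.

Let $\phi_t(X_{t+1:n})$ be the tensor product of the probes of the subtrees that remain after $t$ leaves. We pad it with zeros to dimension $p$, where

$$p=D^\sigma,\qquad \Lambda=p\,\gamma^{-\sigma}.$$

Thus $\phi_t$ is a probability vector, and $\phi_n=e_1$. For a prefix $h\in\mathcal X^t$, let $\mu(h)=\mathbb E[\mathbb 1\{X_{1:t}=h\}\phi_t]$. Note that $\mathbf 1^\top\mu(h)=P(h)$, the probability of the prefix.

**Lemma 1.** *If $P$ is $\gamma$-observable, there are matrices $B_{t,x}$ such that $\mu(hx)=B_{t,x}\mu(h)$ for all $t<n$, $h\in\mathcal X^t$ and $x\in\mathcal X$. For a word $w$ of length $k\le n-t$, let $B_{t,w}=B_{t+k-1,w_k}\cdots B_{t,w_1}$, which is the identity if $k=0$. Then*

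$$\sum_{w\in\mathcal X^k}\|B_{t,w}a\|_1\le\Lambda\|a\|_1\qquad\text{for all }a\in\mathbb R^p. \tag{3}$$

*Proof.* Let $V_t$ be the span of the measures $P(h,\cdot)$ on $\mathcal X^{n-t}$, and let $\Phi_t\nu=\sum_w\nu(w)\phi_t(w)$. View $\nu\in V_t$ as a tensor with one index for each remaining subtree $v$. All its fibers along the index $v$ lie in $W_v$, and this stays true after linear maps are applied to the other indices. Applying the maps $\Psi_v$ one at a time, and Eq. 1 to each fiber, gives $\|\Phi_t\nu\|_1\ge\gamma^\sigma\|\nu\|_1$.

Let $F_t$ be the orthogonal projection onto $\Phi_tV_t$, followed by the inverse of $\Phi_t|_{V_t}$. Its range is $V_t$, the map $F_t\Phi_t$ is the identity on $V_t$, and $\|F_ta\|_1\le\gamma^{-\sigma}\sqrt p\,\|a\|_1\le\Lambda\|a\|_1$.

Let $R_w\nu=\nu(w,\cdot)$ and set $B_{t,x}=\Phi_{t+1}R_xF_t$. This gives the first claim. Since $R_xV_t\subseteq V_{t+1}$, products telescope to $B_{t,w}=\Phi_{t+k}R_wF_t$ for $k\ge1$. Eq. 3 follows because $\Phi_{t+k}$ does not increase the $\ell_1$-norm and $\sum_w\|R_w\nu\|_1=\|\nu\|_1$. For $k=0$ it holds because $\Lambda\ge1$. □

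An *instrument* at stage $t$ is a variable $z\in[-1,1]$ computed from $X_{1:t}$ and independent random bits. Its moments

$$a(z)=\mathbb E[z\,\phi_t],\qquad c_x(z)=\mathbb E[z\,\mathbb 1\{X_{t+1}=x\}\,\phi_{t+1}]$$

can be estimated from samples. By Lemma 1, they satisfy $c_x(z)=B_{t,x}a(z)$.

The algorithm stores such moments as the columns of a *table*. The table consists of a vector $\hat\mu$, invertible $p\times p$ matrices $A_t$, and $p\times p$ matrices $C_{t,x}$, for $0\le t<n$ and $x\in\mathcal X$. We may assume that $1/\epsilon$ and $1/\gamma$ are integers, and we set

$$M=\frac{4(n+1)^2bp\Lambda}{\epsilon},\qquad K=1+\frac{48nbp^2}{\epsilon},\qquad \xi=\frac{\epsilon}{64nM},$$

$$\lambda=\frac{\xi}{5\Lambda M},\qquad\eta=\frac\lambda K,\qquad\zeta=\frac\eta\Lambda,\qquad\tau=\frac{\zeta}{2p}.$$

**Prediction.** A table defines a distribution $Q$ recursively. Let $h=x_{1:k}$ with $0\le k<n$. Suppose that all proper prefixes of $h$ have been accepted, in the sense below, so that the numbers $q_j=Q(x_j\mid x_{1:j-1})>0$ are known for $j\le k$. For $\theta=(\theta_0,\dots,\theta_k)$ with blocks in $\mathbb R^p$, define

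$$(\hat G\theta)_0=A_0\theta_0,\qquad(\hat G\theta)_j=q_jA_j\theta_j-C_{j-1,x_j}\theta_{j-1}\quad(1\le j\le k),$$

and let $\hat g=(\hat\mu,0,\dots,0)$. We solve

$$\min_\theta\ \|\theta\|_1\quad\text{subject to}\quad\|\hat G\theta-\hat g\|_\infty\le\lambda. \tag{4}$$

This linear program is feasible, since $\hat G$ is block triangular with invertible diagonal blocks. All linear programs are solved by a fixed deterministic method.

The prefix $h$ is *accepted* if the solution has $\|\theta\|_1\le K$. In that case, let $\omega_x$ be the smallest positive multiple of $\xi$ that is at least $\mathbf 1^\top C_{k,x}\theta_k$, and set $Q(x\mid h)=\omega_x/\sum_{x'}\omega_{x'}$. Otherwise $h$ is *rejected*, and $Q$ draws all remaining symbols uniformly. In both cases $Q$ has full support.

**New instruments.** If $h$ is rejected, then $\hat g$ lies outside the compact convex set $\{\hat G\theta+r:\|\theta\|_1\le K,\ \|r\|_\infty\le K\eta\}$. A linear program therefore finds a separating vector $y=(y_0,\dots,y_k)$ such that, with $u=\hat G^\top y$,

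$$\|u\|_\infty+\eta\|y\|_1\le1,\qquad y^\top\hat g>K. \tag{5}$$

For a full sequence $x$, let $y(x)$ and $u(x)$ be these vectors for its rejected prefix, padded with zero blocks. Let them be zero if $x$ has no rejected prefix. To stage $t$ we attach the $p(b+1)$ functions

$$u_{t,i}(x)\qquad\text{and}\qquad\eta\,y_{t+1,i}(x)\,\mathbb 1\{x_{t+1}=x'\},\qquad 1\le i\le p,\ x'\in\mathcal X. \tag{6}$$

Each such function $f$ takes values in $[-1,1]$ and defines an instrument $z_f$ at stage $t$. To compute it, keep the first $t$ symbols of a real sample, complete them by sampling from $Q$, and evaluate $f$.

**Learning.** Let $\hat\mu$ be an estimate of $\mu(\emptyset)$, and initialize $A_t=\zeta I$ and $C_{t,x}=0$. Then repeat the following round.

1. With a fresh batch of samples, compute estimates $(\hat a,(\hat c_x)_x)$ of the moments of every instrument $z_f$.
2. The *candidates* at stage $t$ are the estimates for that stage, together with the $p$ artificial pairs $(\zeta e_i,0)$.
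3. If some candidate at some stage $t$ has $|(A_t^{-1}\hat a)_i|>2$, choose one such candidate and index $i$. Replace column $i$ of $A_t$ by $\hat a$, and column $i$ of each $C_{t,x}$ by $\hat c_x$. If there is none, return $Q$.

All estimates are empirical means, rounded toward zero to multiples of $\tau/2$.

### 3.1. Sample and Time Complexity

**Theorem 2.** *Let $P$ be $\gamma$-observable on a tree with $n$ leaves and Strahler number $\sigma$. With probability at least $1-\delta$, Dantzig-Tree returns $Q$ such that $\mathrm{TV}(P,Q)\le\epsilon$. Its sample size and running time, and the time needed to evaluate or sample $Q$, are at most*

$$(D/\gamma)^{O(\sigma)}\,\mathrm{poly}\big(n,1/\epsilon,\log(1/\delta)\big).$$

*Proof.* **Step 1: the algorithm stops with an accurate table.** By Cramer's rule, each replacement more than doubles $|\det A_t|$. This quantity starts at $\zeta^p$. It never exceeds $p^p$, because all entries lie in $[-1,1]$. There are therefore at most $J=1+np\lceil\log_2(p/\zeta)\rceil$ rounds.

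Given the previous rounds, the instruments are fixed, and a round estimates $np^2(b+1)^2$ means of variables in $[-1,1]$. Take batches of size $O(\tau^{-2}\log(Jnpb/\delta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every estimate, including $\hat\mu$, is within $\tau$ of its mean in each coordinate. We work on this event.

By Eq. 3, an estimated candidate satisfies $\|\hat c_x-B_{t,x}\hat a\|_\infty\le\tau+\Lambda p\tau\le\eta$. An artificial candidate satisfies the same bound, since $\Lambda\zeta=\eta$. With $E_{t,x}=C_{t,x}-B_{t,x}A_t$, we thus have at all times

$$\|E_{t,x}\|_{\max}\le\eta,\qquad\|\hat\mu-\mu(\emptyset)\|_\infty\le\eta, \tag{7}$$

where $\|\cdot\|_{\max}$ is the largest absolute entry. In the last round no artificial candidate triggers a replacement, so $\|A_t^{-1}\|_{\max}\le2/\zeta$. Every instrument of that round then satisfies

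$$\|A_t^{-1}a(z_f)\|_\infty\le2+2p\tau/\zeta=3. \tag{8}$$

From now on, the table and $Q$ are the final ones.

**Step 2: rejection is unlikely under $Q$.** Let $G$ and $g$ be obtained from $\hat G$ and $\hat g$ by replacing $C_{t,x}$ with $B_{t,x}A_t$ and $\hat\mu$ with $\mu(\emptyset)$. For any sequence $x$, define

$$\theta_t^*(x)=A_t^{-1}\mu(x_{1:t})/Q(x_{1:t}).$$

Lemma 1 gives $G\theta^*=g$, where $\theta^*$ is truncated to the blocks of the prefix under consideration. Moreover, for a function $f$ attached to stage $t$,

$$\mathbb E_Q[f\,\theta_t^*]=A_t^{-1}\sum_{h\in\mathcal X^t}\mu(h)\,\mathbb E_Q[f\mid h]=A_t^{-1}a(z_f). \tag{9}$$

This identity is exact, however far $Q$ is from $P$.

Let $\mathcal R$ be the set of sequences with a rejected prefix. For $x\in\mathcal R$, Eqs. 5 and 7 give

$$K<y^\top\hat g\le1+y^\top g=1+u^\top\theta^*+y^\top(G-\hat G)\theta^*.$$

Both $u$ and $y$ vanish outside $\mathcal R$. Hence, for every $x$,

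$$(K-1)\mathbb 1_{\mathcal R}(x)\le\sum_{t,i}u_{t,i}\,\theta^*_{t,i}+\sum_{t,x',i,l}\frac{(E_{t,x'})_{il}}{\eta}\,\Big(\eta\,y_{t+1,i}\mathbb 1\{x_{t+1}=x'\}\Big)\,\theta^*_{t,l}.$$

The right side has at most $2nbp^2$ terms. Each is the product of a constant in $[-1,1]$, a function from Eq. 6 attached to some stage $t$, and a coordinate of $\theta^*_t$. Taking expectations under $Q$ and using Eqs. 8 and 9, we obtain

$$Q(\mathcal R)\le\frac{6nbp^2}{K-1}=\frac\epsilon8. \tag{10}$$

**Step 3: accepted predictions are accurate.** Along a given sequence, write $P_j=P(x_{1:j})$ and $Q_j=Q(x_{1:j})$, both equal to 1 for $j\in\{-1,0\}$. When $P_k>0$, let

$$\Gamma_k=\sum_{j=0}^k\frac{P_{j-1}}{P_k}\sum_{i=1}^p\|B_{j,x_{j+1:k}}e_i\|_1.$$

Call $x_{1:k}$ *typical* if $P_k>0$ and $\Gamma_0,\dots,\Gamma_k\le M$. Summing first over $x_{j+1:k}$ with Eq. 3, then over $x_j$, and then over $x_{1:j-1}$, gives $\mathbb E_P\Gamma_k\le(k+1)bp\Lambda$. By Markov's inequality, a sample from $P$ is typical with probability at least $1-\epsilon/4$. The term $j=k$ shows that $P(x_k\mid x_{1:k-1})\ge1/M$ on a typical prefix.

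We claim that if $x_{1:k}$ is typical and its proper prefixes are accepted, then

$$|\ln(Q_k/P_k)|\le k\epsilon/(4n). \tag{11}$$

This is clear for $k=0$. Assume it up to $k$, and let $x_{1:k+1}$ satisfy the hypotheses. Let $\theta$ solve Eq. 4 at $h=x_{1:k}$, and let $r=G\theta-g$. Since $\|\theta\|_1\le K$, Eq. 7 gives $\|r\|_\infty\le\lambda+\eta K=2\lambda$.

The errors $\Delta_j=Q_jA_j\theta_j-\mu(x_{1:j})$ satisfy $\Delta_0=r_0$ and $\Delta_j=B_{j-1,x_j}\Delta_{j-1}+Q_{j-1}r_j$. Therefore

$$\Delta_k=\sum_{j=0}^kQ_{j-1}\,B_{j,x_{j+1:k}}\,r_j. \tag{12}$$

By induction, $Q_{j-1}/Q_k\le2P_{j-1}/P_k$ and $\rho:=P_k/Q_k\ge1/2$. Thus $\|\Delta_k\|_1/Q_k\le4\lambda M$. For every symbol $x$,

$$\mathbf 1^\top C_{k,x}\theta_k=\rho P(x\mid h)+\mathbf 1^\top B_{k,x}\Delta_k/Q_k+\mathbf 1^\top E_{k,x}\theta_k.$$

The last two terms have total magnitude at most $4\Lambda M\lambda+p\lambda\le\xi$. After rounding, $|\omega_x-\rho P(x\mid h)|\le2\xi$.

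Since $P(x_{k+1}\mid h)\ge1/M$ and $b\le M$, both $\omega_{x_{k+1}}/(\rho P(x_{k+1}\mid h))$ and $\sum_x\omega_x/\rho$ lie within $4M\xi\le1/2$ of 1. Consequently,

$$\left|\ln\frac{Q(x_{k+1}\mid h)}{P(x_{k+1}\mid h)}\right|\le16M\xi=\frac{\epsilon}{4n},$$

which proves the claim.

**Step 4: total variation.** By Eq. 11, a typical rejected prefix $h$ has $P(h)\le2Q(h)$. No rejected prefix extends another, so by Eq. 10 the typical sequences in $\mathcal R$ have $P$-probability at most $\epsilon/4$. Every typical sequence outside $\mathcal R$ has $Q(x)\ge e^{-\epsilon/4}P(x)$. Adding the atypical sequences, we get $\mathrm{TV}(P,Q)=\sum_x(P(x)-Q(x))_+\le3\epsilon/4$.

Finally, $J$ and $1/\tau$ are polynomial in $n$, $p$, $\Lambda$ and $1/\epsilon$. Evaluating $Q$, sampling it, or computing an instrument takes $O(n)$ linear programs with $O(np)$ variables. The rounding of the table and of the weights $\omega_x$ keeps their coefficients of polynomial bit length. □

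Since $\sigma\le1+\log_2n$, the bound is at most $n^{O(\log(D/\gamma))}\mathrm{poly}(1/\epsilon,\log(1/\delta))$ on every tree. It does not depend on the probabilities of the hidden states or on any outside singular value. The depth of the tree plays no role either. For example, a caterpillar (a path with a leaf attached at each node) has $\sigma=2$.

### 3.2. Comparison to Spectral Methods

With $\lambda=0$, Eq. 4 reduces to forward substitution. The prediction is then a product of estimated operators $C_{t,x}A_t^{-1}$, as in spectral learning. When the matrices $A_t$ are ill-conditioned, each factor may amplify the error of the previous ones.

The $\ell_1$ bound avoids this. It makes $\theta$ an approximate solution of the *true* system, so only true operators appear in Eq. 12, and these are controlled by observability. When no such $\theta$ exists on a noticeable fraction of sequences, Step 2 shows that the dual solutions yield an outside feature missing from the table.

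If well-conditioned outside features are available, spectral methods are much cheaper. We have not tried to optimize the polynomial in Theorem 2.

## 4. Discussion

We now consider how much the learner needs to know about the probes and about $\gamma$.

### 4.1. Unknown Witnesses

Suppose that Eq. 1 holds for some unknown choice of at most $m$ witnesses per node. Consider the probe that draws a uniform $m$-tuple of leaves from $L_v$ and reports the tuple with its symbols. Take $\psi_v(x)$ to be the law of this report. It has dimension at most $(nb)^m$. Keeping only the coordinates of a correct tuple shows that it satisfies Eq. 1 with constant $\gamma/n^m$. Theorem 2 then gives time $(nb/\gamma)^{O(m\sigma)}\mathrm{poly}(1/\epsilon,\log(1/\delta))$.

### 4.2. Choosing $\gamma$

The running time bound holds for any data distribution, and the output is always a distribution with an evaluator and a sampler. One may therefore run the algorithm with the guesses $\gamma=1/2,1/4,\dots$, as far as a time budget allows, and select among the outputs by a Scheffé tournament on fresh samples (Devroye & Lugosi, 2001). With high probability, the selected distribution has error $O(\epsilon)$ as soon as one guess is valid.

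## 5. A Matching Lower Bound

The problem of learning parities with noise, $\mathrm{LPN}_\ell$, is to distinguish two sources of independent pairs $(a,y)\in\mathbb F_2^\ell\times\mathbb F_2$. In the first, the pairs are uniform. In the second, $a$ is uniform and $y=\langle s,a\rangle+e$, where $s$ is a fixed uniform secret and $e$ is Bernoulli$(1/8)$. The *LPN assumption* states that no polynomial-time algorithm has advantage $1/10$ for infinitely many $\ell$. The best known running time is $2^{O(\ell/\log\ell)}$ (Blum et al., 2003).

A *statistical query* learner receives, instead of samples, the expectations of $[-1,1]$-valued functions of its choice, each up to an adversarial error called the tolerance. Dantzig-Tree can be run in this model with tolerance $\tau/2$. In this section, to *learn* means to reach total variation $1/20$ with probability $19/20$.

**Theorem 3.** *Let $d\ge1$ and $\ell\ge4$ be integers, and let $\gamma\le2^{-20}$ be a power of $1/4$. Consider either of two cases:*

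- *(a) $\ell=2^{d-1}$, and $T$ is any tree with $\sigma\ge4d+3$;*
- *(b) $\gamma\le(8\ell)^{-4}$, and $T$ is the tree constructed below, which has $\sigma=d+3$ and $n=2^{d+3}\ell-1$.*

*There is a family of latent tree models on $T$, with at most five states per node and four symbols, that satisfy Eq. 2 for common probes with at most three witnesses, and for which the following holds.*

1. *Suppose that an algorithm learns the family from $N$ samples, where $N+1\le\frac1{20}\min(\gamma^{-d/4},2^\ell)$, and that it and its evaluator run in time $\mathsf t$. Then $\mathrm{LPN}_\ell$ can be solved with advantage $1/10$ in time $\mathrm{poly}(\mathsf t,N,n,\log(1/\gamma))$.*
2. *Every statistical query learner with tolerance $\tau'\ge2\gamma^{d/4}$ needs more than $\tau'2^\ell/8$ queries, whatever the form of its output.*

### 5.1. A Hard Family

Let $\beta=\sqrt\gamma$. We start from a binary tree called the *skeleton*, and a secret vector $\alpha$ with one bit for each skeleton leaf.

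Each skeleton node is *marked* independently with probability $\beta$. A node is *live* if neither it nor any ancestor is marked. It is *cut* if it is marked and no proper ancestor is. Otherwise it is *dead*. Live and cut nodes $u$ hold a bit $c_u$, so there are five states. The bit of the root is Bernoulli$(1/8)$.

In the model, each skeleton node $u$ has two children. The first is a leaf $Y_u$, which shows $c_u$ if $u$ is cut, $*$ if $u$ is live, and $\perp$ if $u$ is dead. The second is a hidden node $u^+$. Its state is a pair of bits if $u$ is live, and $\perp$ otherwise.

- If $u$ is internal in the skeleton, the pair is uniform among those with sum $c_u$ in $\mathbb F_2$. The children of $u^+$ are the two skeleton children of $u$. Each receives one bit of the pair, or is dead if the state is $\perp$.
- If $u$ is a skeleton leaf, the pair $(x_{u,0},x_{u,1})$ is uniform subject to $x_{u,\alpha_u}=c_u$. The children of $u^+$ are two leaves that show these bits, or $\perp$.

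This is a latent tree model, whose law we denote by $P_\alpha$. If the skeleton has $k$ leaves, the model has $4k-1$ leaves. Its Strahler number exceeds that of the skeleton by one.

**Observability.** The witnesses of $u^+$ are the $Y$-leaves of its two children, or its own two leaves if $u$ is a skeleton leaf. The witnesses of $u$ are these two and $Y_u$. Each state has a set of witness outcomes that it produces with probability at least $\beta^2$, and that no other state can produce. Indeed, the only states not identified with certainty are those of a live internal $u$ and of its $u^+$, and these are identified when both skeleton children are marked. Summing over these disjoint sets gives Eq. 2.

**The observed law.** Let $Z$ be the set of cut nodes and $U$ the set of live skeleton leaves. The *pattern* $(Z,U)$ is visible in the observation, and its law does not depend on $\alpha$. Given the pattern, the bits $(c_u)_{u\in Z\cup U}$ are uniform subject to their sum being the root bit. This follows by splitting one live node at a time.

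For $u\in U$, let $z_u=x_{u,0}+x_{u,1}$, so that $x_{u,0}=c_u+\alpha_uz_u$. A sample from $P_\alpha$ can therefore be produced as follows.

1. Draw the pattern.
2. Draw $z$ uniformly from $\mathbb F_2^U$, and set $r=\langle\alpha_U,z\rangle+e$ with $e$ Bernoulli$(1/8)$.
3. Draw the bits $(c_u)_{u\in Z}$ and $(x_{u,0})_{u\in U}$ uniformly subject to their sum being $r$, and set $x_{u,1}=x_{u,0}+z_u$.

Only the second step involves $\alpha$, and both $z$ and $r$ can be read from the observation. A sample is thus a noisy parity on the random set $U$. We choose skeletons for which this set is rarely small and nonempty:

$$\kappa:=\Pr(0<|U|<2\ell)\le\gamma^{d/4}. \tag{13}$$

Call a skeleton subtree *extinct* if every path from its root to one of its leaves contains a mark. By induction this has probability at most $2\beta$, because $\beta+(2\beta)^2\le2\beta$. In particular, $\Pr(U=\emptyset)\le2\beta$.

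**Case (a).** The skeleton is complete of depth $2d$. Suppose that $0<|U|<2^d$. Descend from the root, always into a child whose subtree meets $U$. If both do, take one with the smaller share of $U$. This second situation at least halves the share, so it occurs fewer than $d$ times. Hence at least $d$ of the $2d$ sibling subtrees along the path are extinct. There are $4^d$ paths and at most $4^d$ choices of $d$ siblings, and disjoint subtrees have independent marks. Thus

$$\kappa\le(32\beta)^d\le\beta^{d/2}=\gamma^{d/4}.$$

The resulting model has height $4d+2\le\sigma-1$, and we embed it in $T$. A tree of Strahler number $\sigma\ge2$ contains a node whose two children both have number $\sigma-1$. By induction, it contains a subdivision of every binary tree of height at most $\sigma-1$, with leaves mapped to leaves.

Each subdividing node, and each ancestor of the embedded root, holds the same state as the next embedded node below it and uses the same witnesses. All other nodes and leaves are constant. This preserves Eq. 2 and the description of the samples.

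**Case (b).** The skeleton is a complete tree of depth $d$, each leaf of which is replaced by a caterpillar with $2\ell$ leaves. The tree $T$ is that of the resulting model.

Call a skeleton subtree *poor* if fewer than $2\ell$ of its leaves are joined to its root by unmarked paths. A caterpillar is poor with probability at most $4\ell\beta$. The same bound holds at every node above the caterpillars. Indeed, such a node is poor only if it is marked or both its children are poor, and $\beta+(4\ell\beta)^2\le4\ell\beta$.

If $0<|U|<2\ell$, then one of the $2^d$ paths to a caterpillar is unmarked, and its $d$ siblings are all poor. Thus $\kappa\le(8\ell\beta)^d\le\beta^{d/2}$, which is again Eq. 13.

### 5.2. From Parities to Trees

*Proof of Theorem 3, part 1.* We use the random embedding behind subspace LPN (Pietrzak, 2012). Draw a uniform binary matrix $R$ with $\ell$ columns and one row for each skeleton leaf. The implicit secret is $\alpha=Rs$. To produce an observation, draw a pattern and proceed as follows.

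- If $U$ is empty, draw $r$ from Bernoulli$(1/8)$.
- If $U$ is nonempty and the submatrix $R_U$ has rank less than $\ell$, abort.
- Otherwise take a fresh pair $(a,y)$, draw $z$ uniformly among the solutions of $R_U^\top z=a$, and set $r=y$.

Then complete the observation by step 3 above.

For the parity source, $z$ is uniform and $\langle\alpha_U,z\rangle=\langle s,a\rangle$. Given $R$ and $s$, the simulation can therefore be coupled with independent samples from $P_\alpha$ so that they agree unless it aborts. For a fixed $U$ with $|U|\ge2\ell$, the matrix $R_U$ is rank deficient with probability at most $2^{\ell-|U|}\le2^{-\ell}$. By Eq. 13, the probability of an abort among $N+1$ observations is at most $(N+1)(\kappa+2^{-\ell})\le1/10$.

Run the learner on the first $N$ observations to obtain $Q$, and let $x$ be the last observation. Let $\bar x$ have the same pattern and the same $z$ as $x$, with the first bit of step 3 flipped. The map $x\mapsto\bar x$ is an involution that flips $r$. Answer "parity" if there was no abort, the time bounds were respected, and $Q(x)>Q(\bar x)$.

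For the uniform source, condition on $R$, on $Q$, and on a last pattern with $U\ne\emptyset$ that does not abort. Then $x$ and $\bar x$ are equally likely. The answer is therefore "parity" with probability at most $1/2+2\beta<0.51$.

For the parity source, suppose that $\|P_\alpha-Q\|_1\le1/10$. Observations with $r=\langle\alpha_U,z\rangle$ have total mass $7/8$, and satisfy $P_\alpha(\bar x)=P_\alpha(x)/7$. If such an observation has $Q(x)\le Q(\bar x)$, then

$$\tfrac67P_\alpha(x)\le|P_\alpha(x)-Q(x)|+|P_\alpha(\bar x)-Q(\bar x)|.$$

The pairs $\{x,\bar x\}$ are disjoint, so these observations have mass at most $7/60$. Hence $Q(x)>Q(\bar x)$ with probability at least $7/8-7/60>3/4$. Overall, the answer is "parity" with probability at least $\frac{19}{20}\cdot\frac34-\frac1{10}>0.61$. □

*Proof of Theorem 3, part 2.* We follow the Fourier argument of Blum et al. (1994). Draw $\alpha$ uniformly. Let $P_\circ$ be the law obtained by making $r$ uniform whenever $U\neq\emptyset$. Given a pattern with $U\ne\emptyset$, the conditional expectations of a query $f$ under $P_\alpha$ and $P_\circ$ differ by

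$$\tfrac34\,\mathbb E_\circ\big[f\cdot(-1)^{r+\langle\alpha_U,z\rangle}\ \big|\ Z,U\big].$$

By Bessel's inequality, the mean absolute value of this quantity over $\alpha$ is at most $2^{-|U|/2}$. Patterns with $0<|U|<2\ell$ contribute at most $\kappa\le\tau'/2$ in total. By Markov's inequality, the other patterns contribute more than $\tau'/2$ for at most a fraction $2^{1-\ell}/\tau'$ of the secrets.

Fix the random bits of a learner that makes at most $\tau'2^\ell/8$ queries, and answer according to $P_\circ$. These answers are all valid for at least $3/4$ of the secrets, and the output $Q$ does not depend on $\alpha$.

Let $\mathcal G_\alpha$ be the set of observations with $z\ne0$ and $r=\langle\alpha_U,z\rangle$. Then

$$P_\alpha(\mathcal G_\alpha)\ge\tfrac78\big(1-2\beta-\kappa-2^{-2\ell}\big)\ge\tfrac45,\qquad\mathbb E_\alpha\,Q(\mathcal G_\alpha)\le\tfrac12.$$

Success requires $Q(\mathcal G_\alpha)\ge3/4$, which holds for at most $2/3$ of the secrets. The success probability is therefore at most $1/4+2/3<19/20$. □

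Together, the two theorems give the following picture for five states, four symbols and three witnesses.

- **Fixed $\gamma$.** Apply case (a) to the complete tree with $n=2^{4d+2}$ leaves, for which $\ell=\Theta(n^{1/4})$. Under the LPN assumption, polynomial-time learners need $n^{\Omega(\log(1/\gamma))}$ samples. Theorem 2 achieves $n^{O(\log(1/\gamma))}$ in both samples and time. Since $\gamma$ can be any small power of $1/4$, no learner runs in time $\mathrm{poly}(n,1/\gamma)$ on all trees.
- **Fixed $\sigma\ge4$.** By case (b) with $\gamma=\ell^{-\Theta(1)}$, polynomial-time learners need $\Omega(\gamma^{-(\sigma-3)/4})$ samples under the same assumption. Theorem 2 gives $\gamma^{-O(\sigma)}\mathrm{poly}(n)$.
- **Inverse-polynomial $\gamma$.** Take $\gamma=1/n$ on the same complete trees. If $\mathrm{LPN}_\ell$ requires time $2^{\ell^c}$ for some $c>0$, the optimal running time is $n^{\Theta(\log n)}$.

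The obstacle is computational. The hard family has at most $2^n$ members, so a Scheffé tournament learns it from $O(n)$ samples in exponential time.

## 6. Conclusion

We have determined what happens when the outside condition of spectral learning is dropped. Observability alone allows learning on a known tree in time $(D/\gamma)^{O(\sigma)}\mathrm{poly}(n/\epsilon)$. An exponent linear in the Strahler number is necessary. This holds unconditionally for statistical queries, and under the LPN assumption for efficient learners that return an evaluator.

Several questions remain. The lower bound accounts for the factor $\gamma^{-O(\sigma)}$, but we do not know whether $D^{O(\sigma)}$ is needed when $D$ is much larger than $1/\gamma$. Our output is a sampler and an evaluator, and is not itself a latent tree model. Finally, the order in which the leaves are generated is computed from the tree, and the case of an unknown tree is open.
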